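# Minimax Joint Skeleton Estimation for Multiple Directed Acyclic Graphs without a Common Ordering

Claude

*Autonomous unpublished manuscript*

**Summary:** Joint estimation of related directed acyclic graphs (DAGs) is meant to turn shared edges into a smaller sample size per population. Existing rates assume a common causal ordering. We determine the gain without that assumption. Consider $K$ labeled Gaussian populations on $p$ variables, with $n$ observations each and bounded covariance eigenvalues. Suppose that the union of the moral graphs has degree at most a fixed $d$, every edge occurs in a fixed fraction of the populations, adjacent nodes have partial correlations of size at least $\lambda$, and the DAGs follow at most $r$ unknown orderings. For $n\ge d+3$ and large $p$, the number of populations necessary and sufficient to recover the union of the skeletons has order
$$\log p\,\{(n\lambda^2)^{-1}+(n\lambda^2)^{-2M}\},\qquad M=\min(r,2^{d-1}).$$
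Thus about $\log p$ populations can be pooled at full efficiency in rate, whatever their orderings. Beyond that, the required $n$ falls like $K^{-1/2}$ under a common ordering, but only like $K^{-1/2^d}$ under arbitrary orderings, even if all skeletons are identical. We also give logarithmic bounds for growing $d$. The upper bound uses a statistic whose mean is exactly zero whenever some unknown member of a list of conditioning sets separates two nodes.

**Keywords:** Causal ordering; DAG; Minimax rate; Moment matching; PC algorithm; Unbiased estimation

## 1. Introduction

Gene expression is often measured in many related groups, such as tumor subtypes, tissues or donors. A single group may be too small to reveal a weak interaction between two genes. If the interaction is present in many groups, one hopes that their combined evidence will reveal it. A study designer therefore needs to know how far additional groups can substitute for additional observations in each group.

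For a directed acyclic graph (DAG), the natural target of an observational study is the skeleton, which records adjacency and ignores direction. The PC algorithm deletes an edge when it finds a set of variables that makes the two endpoints conditionally independent (Spirtes et al., 2000). It is consistent in high dimensions when the relevant partial correlations are not too small (Kalisch and Bühlmann, 2007). Ha et al. (2016) start this search from an estimated conditional independence graph. Liu, Sun and Liu (2019) extended their approach to heterogeneous populations. Their method, MPenPC, estimates the undirected graphs jointly and then runs a PC step in each population. They proved consistency and showed numerical gains over separate estimation, but their theorems do not quantify the gain.

Other work quantifies it in related settings. For undirected graphs, Ren et al. (2019) obtained optimal tests for an edge across $K$ populations, which detect a squared signal of order $n^{-1}K^{-1/2}$ per population. For DAGs, Wang et al. (2020) proved a $K$-fold improvement in Frobenius error when $K=o(\log p)$ and all DAGs follow one ordering. A common ordering is also assumed by Chen et al. (2021), Lee and Cao (2022), and Chang and Taskin (2026). MPenPC and the method of Oates et al. (2016) allow directions to differ between populations. To our knowledge, no minimax rate is known in that setting.

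Differing directions create a difficulty that undirected graphs do not have. The DAGs $a\leftarrow c\to b$ and $a\to c\leftarrow b$ have the same skeleton. To separate $a$ from $b$, one must condition on $c$ in the first and must not do so in the second. Populations can therefore agree that an edge is absent and disagree on the test that shows it.

In this paper, we find the exact order of this cost. Let the union of the moral graphs have fixed degree $d$, let the DAGs follow at most $r$ unknown orderings, and put $M=\min(r,2^{d-1})$. Under the conditions of Section 4, which include known labels and $n\ge d+3$, the minimax sample size per population is
$$n\asymp\frac1{\lambda^2}\left\{\frac{\log p}{K}+\left(\frac{\log p}{K}\right)^{1/(2M)}\right\}.\tag{1}$$
For $K\lesssim\log p$, this confirms the premise of MPenPC with no assumption on directions. For larger $K$, the common ordering in earlier theory is essential. Each additional ordering multiplies the required number of populations by $(n\lambda^2)^{-2}$, until the exponent reaches $2^d$.

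Our proofs use the duality between moment matching and unbiased estimation of polynomials, developed for nonsmooth functionals by Lepski et al. (1999), Cai and Low (2011), and Wu and Yang (2016). Two ingredients are specific to the present problem. One is a family of DAGs with a single skeleton whose separating sets encode an exponentially long grid. The other is a statistic with bounded variance that is exactly centered on a union of conditional independence hypotheses, including their intersections.

Section 2 constructs the estimator, and Section 3 describes its computation and tuning. Section 4 states the main results, Section 5 illustrates them on three nodes, and Section 6 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Methodology

Section 2.1 bounds the number of separating sets needed for a missing edge. Section 2.2 builds a statistic for one population, and Section 2.3 combines the populations.

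### 2.1 Review of Skeletons and Separating Sets

We observe $n$ independent vectors from each of the distributions $N(\mu^{(k)},\Sigma^{(k)})$ on $\mathbb R^p$, $k=1,\dots,K$. The samples are independent, their labels are known, and the means are unknown. Population $k$ follows linear structural equations on a DAG $\mathcal D^{(k)}$. Thus
$$(\Sigma^{(k)})^{-1}=(I-B^{(k)})^T(\Psi^{(k)})^{-1}(I-B^{(k)}),\tag{2}$$
where $\Psi^{(k)}$ is diagonal and $B^{(k)}_{jl}=0$ unless $l\to j$ is in $\mathcal D^{(k)}$. We write $\rho^{(k)}_{jl|S}$ for the partial correlation of $X_j$ and $X_l$ given $X_S$.

Our target $\mathcal U$ is the union of the $K$ skeletons. If the skeletons coincide, recovering $\mathcal U$ recovers all of them.

The moral graph of a DAG joins two nodes if they are adjacent or have a common child. By (2), it contains the conditional independence graph. Let $A_j$ be the union of the neighborhoods of $j$ in the $K$ moral graphs. A DAG *follows* an ordering of the nodes if all its edges point forward in that ordering.

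**LEMMA 1:** *Suppose that $|A_j|\le d$ and that each DAG follows one of $r$ orderings. Put $M=\min(r,2^{d-1})$. If $j-l\notin\mathcal U$, there is a family $\mathcal S$ of at most $M$ subsets of $A_j\setminus\{l\}$ such that*
$$\prod_{S\in\mathcal S}\rho^{(k)}_{jl|S}=0\qquad\text{for every }k.\tag{3}$$

Searching for separating sets inside a Markov blanket goes back to Margaritis and Thrun (1999). Lemma 1 counts how many sets are needed to serve all populations.

A *candidate* for the pair $j,l$ consists of a set $T$ of at most $d$ other nodes and a nonempty family $\mathcal S$ of at most $M$ subsets of $T$.

### 2.2 A Statistic for an Unknown Separating Set

A statistic for (3) must meet two requirements. It should have no bias under (3), since averaging over populations does not remove bias. It should also have the same scale in every population. A raw product of squared minors fails the second requirement, because populations with several large factors contribute far more noise than populations with small factors contribute signal. We therefore use a polynomial whose factors level off when the partial correlations reach order $n^{-1/2}$.

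Let $\Lambda\ge2$ bound the eigenvalues of each $\Sigma^{(k)}$ and its inverse. Fix a candidate, put $q=|T|+2$, and let $\Sigma$ denote a covariance matrix on $\{j,l\}\cup T$. Let $Q$ be the cube of symmetric $q\times q$ matrices with entries in $[-2\Lambda,2\Lambda]$. For $S\subseteq T$, define
$$f_S(\Sigma)=\frac{\det\Sigma_{(j,S),(l,S)}}{(d+1)!\,(2\Lambda)^{d+1}},$$
so that $|f_S|\le1$ on $Q$. Let $\kappa$ be the smallest odd integer that is at least $\max(3,\sqrt n)$, and let $T_\kappa$ be the Chebyshev polynomial of degree $\kappa$. Set
$$h(x)=1-\left\{\frac{T_\kappa(x)}{\kappa x}\right\}^2,\qquad g(\Sigma)=\prod_{S\in\mathcal S}h\{f_S(\Sigma)\}.\tag{4}$$
Since $\kappa$ is odd, $h$ is a polynomial. It is one minus a normalized Fejér kernel. The degree of $g$ has order $\sqrt n$, which is low enough for unbiased estimation with bounded variance.

**LEMMA 2:** *Let $W$ be the centered scatter matrix of $n\ge q+1$ observations from a $q$-variate Gaussian distribution with covariance $\Sigma$. For every polynomial $g$ there is a unique polynomial $\hat g$ with $E\hat g(W)=g(\Sigma)$ for all positive definite $\Sigma$. If $g$ has degree at most $m\le n-1$, $|g|\le1$ on $Q$, and $\|\Sigma\|_{\rm op}\le\Lambda$, then*
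$$E\hat g(W)^2\le\exp\{110\,q^2m^2/(n-1)\}.$$

**LEMMA 3:** *Let $n\ge d+3$, let the eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$, and let $g$ be given by (4). Then $E\hat g(W)=0$ if $\rho_{jl|S}=0$ for some $S\in\mathcal S$. In all cases,*
$$E\hat g(W)\ge c_0\prod_{S\in\mathcal S}\min(1,n\rho_{jl|S}^2),\qquad E\hat g(W)^2\le V,$$
*where $c_0>0$ and $V<\infty$ depend only on $d$ and $\Lambda$.*

### 2.3 Joint Estimation of the Skeleton

For each pair and each candidate, compute $\hat g(W^{(k)})$ in every population. Clip these values to $[-V/\varepsilon,V/\varepsilon]$ and average them over $k$. The *product estimator* $\widehat{\mathcal U}$ deletes the edge $j-l$ if this average is below $2\varepsilon$ for some candidate, and keeps it otherwise. It never has to decide which separating set belongs to which population.

When $n\lambda^2$ is large, individual populations are informative and a vote suffices. For a given candidate, population $k$ votes for the edge if its sample partial correlations satisfy $\min_{S\in\mathcal S}|\hat\rho^{(k)}_{jl|S}|>\lambda/2$. The *voting estimator* deletes the edge if some candidate receives fewer than $\omega K/2$ votes. Here $\lambda$ and $\omega$ are the signal and overlap parameters of Section 4.

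## 3. Computation and Tuning Parameter Selection

### 3.1 Computation

There are at most $2^{2^d}p^{d+2}$ combinations of a pair and a candidate. If a first stage supplies the neighborhoods $A_j$, only $T=A_j\setminus\{l\}$ needs to be examined. The coefficients of $\hat g$ solve a linear system of Wishart moments, which does not depend on the data. For fixed $d$, the number of arithmetic operations is polynomial in $n$, $p$ and $K$. Our constants grow rapidly with $d$, and we use the estimator to establish what is statistically attainable.

### 3.2 Parameter Tuning

For the product estimator we take
$$\varepsilon^2=\frac{4V}{K}\log\big(2^{2^d+1}p^{d+3}\big).\tag{5}$$
This choice involves neither $\lambda$ nor $\omega$. If nothing is known about the orderings, one takes $M=2^{d-1}$.

## 4. Theoretical Properties

We use the following conditions, with $d\ge1$, $\Lambda\ge2$, $0<\omega\le1$ and $0<\lambda\le1/2$.

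- **(C1)** The eigenvalues of every $\Sigma^{(k)}$ lie in $[\Lambda^{-1},\Lambda]$.
- **(C2)** $|A_j|\le d$ for every $j$.
- **(C3)** There are $r$ orderings such that each DAG follows one of them. The orderings and their assignment to populations are unknown. The value $r=\infty$ imposes no restriction.
- **(C4)** Every edge of $\mathcal U$ belongs to at least $\omega K$ of the skeletons.
- **(C5)** If $j$ and $l$ are adjacent in $\mathcal D^{(k)}$, then $|\rho^{(k)}_{jl|S}|\ge\lambda$ for all sets $S$ of at most $d$ other nodes.

Condition (C5) is the adjacency part of the strong faithfulness condition in Kalisch and Bühlmann (2007). We call a population *fully $\lambda$-faithful* if the same bound holds for every d-connected triple $(j,l,S)$, whatever the size of $S$.

Put $M=\min(r,2^{d-1})$. Define the minimax error
$$\mathcal R=\inf_{\widetilde{\mathcal U}}\ \sup\ P(\widetilde{\mathcal U}\ne\mathcal U),$$
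where the infimum is over all estimators and the supremum is over all models satisfying (C1)–(C5).

**THEOREM 1 (Minimax Rate):** *There are constants $c,C>0$, depending only on $(d,\Lambda,\omega)$, with the following property. Let $n\ge d+3$ and $p\ge64(d+1)^2$, and put*
$$K^*=\log p\,\{(n\lambda^2)^{-1}+(n\lambda^2)^{-2M}\}.$$

*(i) If $K\ge CK^*$, then $\mathcal R\le1/p$. This bound is attained by the voting estimator when $n\lambda^2$ exceeds a constant, and by the product estimator otherwise.*

*(ii) If $K\le cK^*$, then $\mathcal R\ge1/2$. This remains true if all $K$ skeletons are identical and all populations are centered and fully $\lambda$-faithful.*

Solving for $n$ gives (1), whose regimes are listed in Table 1. Part (i) also shows that $d+3$ observations per population suffice for arbitrarily weak signals, provided there are enough populations.

**Table 1.** *Order of the required sample size per population, for fixed $(d,\Lambda,\omega)$ and subject to $n\ge d+3$.*

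| Populations | Orderings | Required $n\lambda^2$ |
|---|---|---|
| $K\lesssim\log p$ | any | $(\log p)/K$ |
| $K\gtrsim\log p$ | one | $\{(\log p)/K\}^{1/2}$ |
| $K\gtrsim\log p$ | $r\le2^{d-1}$ | $\{(\log p)/K\}^{1/(2r)}$ |
| $K\gtrsim\log p$ | unrestricted | $\{(\log p)/K\}^{1/2^d}$ |

For example, let $d=5$ and $n\lambda^2\le1$. Dividing $n$ by a large factor $t$ requires about $t^2$ times as many populations under a common ordering. With unrestricted orderings, it requires about $t^{32}$ times as many.

The product estimator also has a guarantee that uses neither (C4) nor (C5). Define
$$\Delta_{jl}=\min_{(T,\mathcal S)}\ \frac1K\sum_{k=1}^K\prod_{S\in\mathcal S}\min\{1,n(\rho^{(k)}_{jl|S})^2\},$$
where the minimum is over all candidates.

**THEOREM 2 (Error Control without Faithfulness):** *Assume (C1)–(C3), $n\ge d+3$, $p\ge2$, and the choice (5). With probability at least $1-1/p$, the product estimator has no edge outside $\mathcal U$ and contains every pair with $\Delta_{jl}\ge C\sqrt{(\log p)/K}$. Here $C$ depends only on $(d,\Lambda)$.*

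The estimator thus pays only for partial correlations that are actually below $n^{-1/2}$.

Theorem 2 also identifies the source of the large exponent. Suppose that $r$ is fixed and that we are told which populations share an ordering, although not the orderings themselves. Each edge occurs at least $\omega K/r$ times in one of these groups. Applying the estimator with $M=1$ in each group and taking the union restores the exponent 2, with error probability at most $r/p$. The additional cost in Theorem 1 comes from not knowing this grouping.

The next result lets $d$ grow, and its constants do not depend on $d$.

**THEOREM 3 (Growing Degree):** *Let $p\ge64(d+1)^2$ and $K\ge3$.*

*(i) There is a constant $C=C(\Lambda,\omega)$ such that $\mathcal R\le1/p$ whenever $K\ge(Cd\log p)^2$, $n\ge\log K$ and $n\lambda^2\ge Cd^{12}/\log K$.*

*(ii) There is an absolute constant $c>0$ such that $\mathcal R\ge1/2$ whenever $M\ge\log K$, $n\ge(\log K)^9$ and $n\lambda^2\le c/\log K$. This holds even for identical skeletons and fully $\lambda$-faithful populations.*

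With unrestricted orderings, a degree of order $\log\log K$ therefore already limits the benefit of further populations to a logarithm. Where both parts apply, the required $n$ is $1/(\lambda^2\log K)$ up to a power of $d$. A similar logarithm appears in estimating a population of binomial parameters (Vinayak et al., 2019).

Finally, a lower bound on the edge coefficients does not remove the exponential dependence on $d$.

**THEOREM 4 (Strong Edges):** *Let $d\ge2$, $p\ge64(d+1)^2$ and $M'=\min\{r,\binom{d-1}{\lfloor d/2\rfloor}\}$. There is a constant $c=c(d)>0$ such that $\mathcal R\ge1/2$ whenever $n\lambda^2\le c$ and $K\le c\,(n\lambda^2)^{-2M'}\log p$. This holds even if the skeletons are identical, the populations are fully $\lambda$-faithful, and every edge coefficient is at least $2^{-11}d^{-2}$.*

## 5. An Example with Three Nodes

Let $X_a,X_b,X_c$ have unit variances. Fix the correlations of $X_c$ with $X_a$ and $X_b$ so that their product is a small number $\delta>0$. Let $x$ be the correlation of $X_a$ and $X_b$. The value $x=0$ gives $a\to c\leftarrow b$, and the value $x=\delta$ gives $a\leftarrow c\to b$.

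Consider two ways of drawing $x$ independently for each population.

- Take $x=0$ or $\delta$, each with probability $1/2$. Every skeleton is the path $a-c-b$.
- Take $x=-\delta/2$, $\delta/2$ or $3\delta/2$, with probabilities $1/8$, $3/4$ and $1/8$. Every skeleton is a triangle.

The two laws of $x$ have the same first three moments. By Lemma 4 below, when $n\delta^2$ is small, one population carries information of order at most $(n\delta^2)^4$ about the edge $a-b$. The polynomial $x^2(x-\delta)^2$ does distinguish the two laws, and (4) is a bounded version of it. The closeness of these two conditional independence models is an instance of the tangency studied by Evans (2020).

Now replace $c$ by $d-1$ nodes whose indirect contributions to $x$ are about $\delta,2\delta,4\delta,\dots$. Each can be a common parent or a common child of $a$ and $b$. The values of $x$ compatible with a missing edge are then approximately the subset sums, which form a grid of $2^{d-1}$ points. This grid produces the exponent $2^d$.

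## 6. Conclusion

For Gaussian DAGs whose moral graphs have a union of bounded degree, we have determined the minimax trade-off between the number of populations and their size. Shared adjacencies give the full benefit of pooling up to about $\log p$ populations. Beyond that point, the benefit is governed by the number of different separating sets that a missing edge can require.

Several questions remain. Suppose that only $\mathcal U$ is assumed to have degree at most $D$. The parents of the later node separate any nonadjacent pair, so our upper bound applies with $d=2D$ and $M=2^{D+1}$. Our lower bound applies with $d=D$. With unrestricted orderings, the exponent therefore lies between $2^D$ and $2^{D+2}$, and we do not know its exact value. The power of $d$ in Theorem 3 has not been optimized. Our upper bounds also require correct labels, and extending them to the soft labels of Liu, Sun and Liu (2019) is open.

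## Supplementary Materials

### Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** Let $R$ be a set of nodes that contains $j,l$ and is closed under taking parents in $\mathcal D^{(k)}$. Then $X_R$ follows the structural equations of the induced DAG. By (2), the regression of $X_j$ on $X_{R\setminus\{j\}}$ involves only the moral neighbors of $j$ in that DAG. Hence $\rho^{(k)}_{jl|S}=0$ whenever $S\subseteq R\setminus\{j,l\}$ contains all of these neighbors.

If $l\notin A_j$, take $R$ to be all nodes and $\mathcal S=\{A_j\}$.

If $l\in A_j$, consider one of the orderings, and let $R$ be its initial segment ending at the later of $j$ and $l$. In a DAG that follows this ordering, $j$ and $l$ are nonadjacent and have no common child in $R$. Thus $S=(A_j\cap R)\setminus\{l\}$ works for all such DAGs. This gives at most $r$ sets. They are subsets of $A_j\setminus\{l\}$, which has at most $d-1$ elements. ∎

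**Proof of Lemma 2.** Put $\nu=n-1$. After an orthogonal transformation of the sample, $W=\sum_{i=1}^\nu Y_i$, where $Y_i=Z_iZ_i^T$ and the $Z_i$ are independent $N(0,\Sigma)$.

*Existence and uniqueness.* Gaussian moments of order $2s$ are homogeneous polynomials of degree $s$ in $\Sigma$. Hence $P\mapsto E_\Sigma P(W)$ is a linear map from the polynomials of any bounded degree to themselves. Suppose that $E_\Sigma P(W)=0$ for all positive definite $\Sigma$. Completeness of the Wishart family gives $P(W)=0$ almost surely. Since $\nu\ge q$, the matrix $W$ has a density, so $P=0$. The map is injective and therefore bijective.

*A comparison estimator.* Write the Taylor expansion of $g$ as
$$g(\Sigma+H)=\sum_{s=0}^mL_s(H,\dots,H),$$
with $L_s$ symmetric and $s$-linear. Define
$$U=\sum_{s=0}^m\binom\nu s^{-1}\sum_{i_1<\dots<i_s}L_s(Y_{i_1}-\Sigma,\dots,Y_{i_s}-\Sigma).$$
As a function of $\nu$ symmetric matrices, $U$ is symmetric and affine in each argument. It equals $g(A)$ when all arguments equal $A$. By polarization, only one function has these properties, so $U$ does not depend on $\Sigma$. It is a U-statistic, written in the decomposition of Hoeffding (1948).

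Terms with different index sets are orthogonal. Thus $EU=g(\Sigma)$ and
$$EU^2=\sum_{s=0}^m\binom\nu s^{-1}E\,L_s(Y_1-\Sigma,\dots,Y_s-\Sigma)^2.\tag{6}$$
Sufficiency and completeness give $\hat g(W)=E(U\mid W)$, so $E\hat g(W)^2\le EU^2$.

*Bounding the derivatives.* We use Bernstein's inequality for polynomials (DeVore and Lorentz, 1993). A polynomial of degree at most $m$ that is bounded by 1 on $[-1,1]$ is bounded by $e^{mt}$ inside the ellipse with foci $\pm1$ and minor semiaxis $\sinh t$. This ellipse contains the disc of radius $t$. Cauchy's estimate with $t=s/m$ therefore bounds the $s$-th coefficient by $(em/s)^s$.

If $\|H\|_{\max}\le\Lambda$, then $\Sigma+tH\in Q$ for $|t|\le1$. Hence $|L_s(H,\dots,H)|\le(em/s)^s$. Polarization costs a factor of at most $s^s/s!\le e^s$, so
$$|L_s(H_1,\dots,H_s)|\le(e^2m/s)^s\prod_{i=1}^s\|H_i\|_{\max}/\Lambda.$$
Each entry of $Y_i$ has variance at most $2\Lambda^2$, so $E\|Y_i-\Sigma\|_{\max}^2\le2q^2\Lambda^2$. Substitute these bounds into (6), and use $\binom\nu s\ge(\nu/s)^s$ and $s^s\ge s!$. This gives
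$$EU^2\le1+\sum_{s\ge1}\left(\frac{2e^4q^2m^2}{\nu s}\right)^s\le\exp(2e^4q^2m^2/\nu).$$
Finally, $2e^4<110$. ∎

**Proof of Lemma 3.** Write $x=\sin\theta$ with $|\theta|\le\pi/2$. Then $h(x)=1-F(\theta)^2$, where
$$F(\theta)=\frac{\sin\kappa\theta}{\kappa\sin\theta}=\frac1\kappa\sum_{|i|\le(\kappa-1)/2}\cos(2i\theta).$$
Thus $h(0)=0$ and $0\le h\le1$ on $[-1,1]$.

If $|\theta|\le\pi/\kappa$, then $F\ge0$. Since $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$,
$$h(x)\ge1-F(\theta)\ge\frac{2(\kappa^2-1)\theta^2}{3\pi^2}\ge\frac{\kappa^2x^2}{20}.$$
If $|\theta|>\pi/\kappa$, then $\kappa|\sin\theta|\ge2$ and $h(x)\ge3/4$. Hence $h(x)\ge\min(1,nx^2)/20$ on $[-1,1]$.

The numerator of $f_S$ equals $\det(\Sigma_{SS})\operatorname{Cov}(X_j,X_l\mid X_S)$. It vanishes when $\rho_{jl|S}=0$, and its absolute value is at least $\Lambda^{-d-1}|\rho_{jl|S}|$. Since $|\mathcal S|\le2^d$, both claims about the mean follow.

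We have $0\le g\le1$ on $Q$ and $\kappa\le2\sqrt n$. The degree $m$ of $g$ is therefore at most $2^{d+2}(d+1)\sqrt n$. If $m\le n-1$, Lemma 2 bounds the second moment by a constant depending only on $d$. Otherwise $n$ is bounded in terms of $d$. Only finitely many $n$ and $g$ then occur, up to relabeling of the nodes. For each of them, $E\hat g(W)^2$ is a polynomial in $\Sigma$ and is bounded under the eigenvalue condition. ∎

### Appendix B: Upper Bounds

We first record a bound for clipped averages. Let $\xi_1,\dots,\xi_K$ be independent with $E\xi_k^2\le V$, and let $\bar\xi$ be their average after clipping at $\pm V/\varepsilon$. Clipping changes each mean by at most $\varepsilon$. After centering, each clipped variable is bounded by $2V/\varepsilon$ and has variance at most $V$. Bernstein's inequality for sums gives
$$P\left(\Big|\bar\xi-K^{-1}\sum_kE\xi_k\Big|\ge2\varepsilon\right)\le2\exp\{-K\varepsilon^2/(4V)\}.\tag{7}$$

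**Proof of Theorem 2.** Combine (5), (7) and a union bound. With probability at least $1-1/p$, every clipped average differs from $K^{-1}\sum_kg(\Sigma^{(k)})$ by less than $2\varepsilon$.

If $j-l\notin\mathcal U$, Lemmas 1 and 3 provide a candidate for which this mean is zero, so the edge is deleted. If $c_0\Delta_{jl}\ge4\varepsilon$, the mean is at least $4\varepsilon$ for every candidate, so the edge is kept. ∎

**Proof of Theorem 1(i).** Fix a pair, a candidate and a population. For $t\le1$, each relevant sample covariance entry is within $t$ of its mean, except with probability at most $2e^{-cnt^2}$. Partial correlations are Lipschitz on a neighborhood of the compact set specified by (C1). Hence $|\hat\rho_{jl|S}-\rho_{jl|S}|<\lambda/2$ for all $S\in\mathcal S$, except with probability at most $\eta=C_1e^{-c_1n\lambda^2}$.

There is a constant $C_2$ such that, when $n\lambda^2\ge C_2$, the probability of at least $\omega K/2$ exceptional populations is at most
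$$2^K\eta^{\omega K/2}\le\exp(-c_1\omega Kn\lambda^2/4).$$
Since $Kn\lambda^2\ge C\log p$, with probability at least $1-1/p$ this occurs for no pair and no candidate. A missing edge then receives fewer than $\omega K/2$ votes for the candidate of Lemma 1. By (C4) and (C5), a true edge receives more than $\omega K/2$ votes for every candidate.

Now let $n\lambda^2<C_2$. Conditions (C4) and (C5) give $\Delta_{jl}\ge\omega\min(1,n\lambda^2)^M$ for every edge of $\mathcal U$. For $C$ large, $K\ge CK^*$ implies the hypothesis of Theorem 2 for all these edges. ∎

**Proof of Theorem 3(i).** Fix $j,l$ and $T$ with $|T|\le d$, and put $q=|T|+2$. Let $\mathcal N$ be the set of $q\times q$ matrices that satisfy (C1) and have $\rho_{jl|S}=0$ for some $S\subseteq T$.

The derivative of $\operatorname{Cov}(X_j,X_l\mid X_S)$ in a direction $H$ is $v_j^THv_l$, where $v_j,v_l$ are the coefficient vectors of the two regression residuals. Under (C1), each has norm at most $\Lambda$. The matrices satisfying (C1) form a convex set. Also, $|\rho_{jl|S}|\ge\lambda$ implies a conditional covariance of size at least $\lambda/\Lambda$. Hence a matrix satisfying (C1), with $|\rho_{jl|S}|\ge\lambda$ for all $S\subseteq T$, is at maximum-norm distance at least $\delta_0=\lambda/(q\Lambda^3)$ from $\mathcal N$. On $Q$, define
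$$\phi(A)=\min\{1,\operatorname{dist}_{\max}(A,\mathcal N)/\delta_0\}.$$

Jackson's theorem provides a positive linear operator from $C[-1,1]$ to the polynomials of degree at most $m_0$. It fixes constants and approximates every 1-Lipschitz function within $C/m_0$ (DeVore and Lorentz, 1993). Apply it, rescaled, in each of the $q(q+1)/2$ coordinates of $Q$. The errors add, because the operators are contractions.

With $m_0=O(d^3/\lambda)$, we obtain a polynomial $g$ with $0\le g\le1$ and $|g-\phi|\le\omega/8$ on $Q$. Its total degree is $m=O(d^5/\lambda)$. The implied constants depend only on $(\Lambda,\omega)$.

The hypotheses give $n\lambda\ge\sqrt C\,d^6$, so $n-1\ge\max(m,q)$ for $C$ large. Lemma 2 then gives
$$E\hat g(W)^2\le\exp\{O(d^{12})/(n\lambda^2)\}\le\sqrt K.$$
Apply (7) with $V=\sqrt K$ and $\varepsilon=\omega/8$. Since $\sqrt K\ge Cd\log p$, with probability at least $1-1/p$ all of the at most $p^{d+2}$ clipped averages have error below $\omega/4$.

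For a missing edge and $T=A_j\setminus\{l\}$, the mean of $g(\Sigma^{(k)})$ over $k$ is at most $\omega/8$. For a true edge and any $T$, it is at least $7\omega/8$. Deleting an edge when some average is below $\omega/2$ therefore recovers $\mathcal U$. ∎

### Appendix C: Lower Bounds

**LEMMA 4:** *Let $\Sigma(x)$ be a covariance matrix with one off-diagonal pair of entries equal to $x$ and all other entries fixed. Let $x_0<\dots<x_{2J}$, and suppose that the eigenvalues of every $\Sigma(x_i)$ lie in $[1/2,2]$. Put $w=x_{2J}-x_0$ and assume that*
$$\vartheta:=4e\{1+n/(2J)\}w^2\le1/2.$$
*There are probability measures $F_0$ on the points with odd index and $F_1$ on the points with even index such that the mixtures $P_i=\int N(0,\Sigma(x))^{\otimes n}dF_i(x)$ satisfy*
$$\mathrm{KL}(P_0\|P_1)\le8(J+1)\vartheta^{2J}.$$

*Proof.* The divided-difference weights $\prod_{i'\ne i}(x_i-x_{i'})^{-1}$ have sign $(-1)^i$ and annihilate all polynomials of degree below $2J$. Normalize their negative and positive parts to obtain $F_0$ and $F_1$. These measures have equal moments up to order $2J-1$.

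Choose an atom $x_*$ of $F_1$ with mass at least $1/(J+1)$. Let $p_t$ be the density of $N(0,\Sigma(x_*+t))^{\otimes n}$. Identifying distributions with their densities, we have
$$\mathrm{KL}(P_0\|P_1)\le\int\frac{(P_0-P_1)^2}{P_1}\le(J+1)\int\frac{(P_0-P_1)^2}{p_0}.$$

After whitening by $\Sigma(x_*)$, the direction of perturbation has two nonzero eigenvalues $\eta_1,\eta_2$, each of absolute value at most 2. For the centered normal density $\varphi_v$ with variance $v$, direct integration gives
$$\int\varphi_{1+y}\varphi_{1+y'}/\varphi_1=(1-yy')^{-1/2}\qquad\text{for }|y|,|y'|<1.$$
Since $2w<1$, for $|t|,|t'|\le w$ we obtain
$$\int\frac{p_tp_{t'}}{p_0}=\prod_{i=1}^2(1-\eta_i^2tt')^{-n/2}=\sum_{s\ge0}a_s(tt')^s.$$
For $s\ge1$, the coefficients satisfy $0\le a_s\le4^s\binom{n+s-1}{s}\le\{4e(1+n/s)\}^s$.

Put $m_s=\int(x-x_*)^s\,d(F_0-F_1)$. Then $m_s=0$ for $s<2J$, and $|m_s|\le2w^s$ for all $s$. Therefore
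$$\int\frac{(P_0-P_1)^2}{p_0}=\sum_sa_sm_s^2\le4\sum_{s\ge2J}\vartheta^s\le8\vartheta^{2J}.\qquad∎$$

**LEMMA 5:** *Let $J$ be an integer with $1\le J\le M$. Suppose that $p\ge64(d+1)^2$, $\lambda\le2^{-12}J^{-5}$, and $\bar\vartheta:=174J(n+J)\lambda^2\le1/2$. If*
$$8(J+1)K\bar\vartheta^{2J}\le(\log p)/8,\tag{8}$$
*then $\mathcal R\ge1/2$, even for centered, fully $\lambda$-faithful populations with identical skeletons.*

*Proof. Step 1: one block.* Put $u=\lceil\log_2J\rceil$, $\gamma=1/(32J^2)$ and $\delta=4\lambda$. Then $u\le\min(d-1,J)$, $2^u<2J$ and $\delta\le\gamma^2/J$.

A block consists of two nodes $a,b$ and auxiliary nodes $1,\dots,u$. Its covariance matrix $\Sigma(x)$ has unit diagonal and, for distinct auxiliary nodes $s,s'$,
$$\Sigma_{ab}=x,\qquad\Sigma_{as}=y_s,\qquad\Sigma_{bs}=\Sigma_{ss'}=\gamma.\tag{9}$$
Take $y_s=2^{s-1}\delta/\gamma$ and $|x|\le J\delta$. All off-diagonal entries have size at most $\gamma$, and $(u+1)\gamma\le1/16$. The eigenvalues thus lie in $[1/2,2]$.

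For a set $S$ of auxiliary nodes, $\Sigma_{SS}=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^T$. Hence
$$\operatorname{Cov}(X_a,X_b\mid X_S)=x-z_S,\qquad z_S=\frac{\gamma\sum_{s\in S}y_s}{1+(|S|-1)\gamma}.\tag{10}$$
Let $\operatorname{val}(S)=\sum_{s\in S}2^{s-1}$. Then $|z_S-\delta\operatorname{val}(S)|\le2Ju\gamma\delta\le\delta/16$.

Let $S_i$ be the set with $\operatorname{val}(S_i)=i$, and define
$$x_{2i}=(i-\tfrac12)\delta\quad(0\le i\le J),\qquad x_{2i+1}=z_{S_i}\quad(0\le i<J).$$
These points are increasing and span an interval of length $w=J\delta$.

*Step 2: faithfulness.* All conditional variances are at most 1, so it suffices to bound conditional covariances from below. At a point $x_{2i}$, we have $|x-z_S|\ge7\delta/16\ge\lambda$ for every $S$. At $x_{2i+1}$, we have $x-z_{S_i}=0$ and $|x-z_S|\ge7\delta/8$ for every $S\ne S_i$.

For any other pair $\{v,v'\}$ and any conditioning set $S$ in the block,
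$$|\operatorname{Cov}(X_v,X_{v'}\mid X_S)-\Sigma_{vv'}|\le2\|\Sigma_{vS}\|_2\|\Sigma_{v'S}\|_2.\tag{11}$$
Each norm is at most $\sqrt u\,\gamma$. If $a\notin\{v,v'\}$, the right side is at most $2u\gamma^2\le\gamma/2$, while $\Sigma_{vv'}=\gamma$.

If $v=a$, then $\|\Sigma_{aS}\|_2\le|x|+\sum_sy_s\le3J\delta/\gamma$. The right side of (11) is then at most $6J\sqrt u\,\delta\le\delta/(2\gamma)$, while $\Sigma_{av'}\ge\delta/\gamma$. In both cases the conditional covariance is at least $\lambda$.

At a point $x_{2i}$, the block is therefore fully $\lambda$-faithful to the complete DAG in the order $(a,b,1,\dots,u)$. At $x_{2i+1}$, take the complete DAG in the order $(S_i,a,b,\text{remaining nodes})$ and delete $a\to b$. The block follows this DAG because $\rho_{ab|S_i}=0$. It is fully $\lambda$-faithful because $S_i$ d-separates $a$ and $b$, and all its other partial correlations have size at least $\lambda$. These $J$ DAGs have the same skeleton.

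*Step 3: many blocks.* Form $N=\lfloor p/(d+1)\rfloor\ge\sqrt p\ge16$ independent blocks, and let all unused variables be independent standard normal. Take $F_0,F_1$ from Lemma 4.

Under hypothesis $H_t$, $t=1,\dots,N$, draw $x$ independently for every block and every population. Use $F_0$ in block $t$ and $F_1$ in all other blocks. Every realization satisfies (C1)–(C5) with $\omega=1$ and at most $J$ orderings. Its common skeleton consists of complete blocks, except that $a-b$ is missing in block $t$. The skeleton therefore determines $t$.

Let $H_*$ use $F_1$ in all blocks. The divergence of the data distribution under $H_t$ from that under $H_*$ is $K\,\mathrm{KL}(P_0\|P_1)$. Here $\vartheta=32eJ(2J+n)\lambda^2\le\bar\vartheta$. By Lemma 4 and (8), the divergence is at most $(\log p)/8\le(\log N)/4$.

Fano's inequality states that if $N$ distributions each have divergence at most $\alpha$ from a common distribution, every test among them has average error at least $1-(\alpha+\log2)/\log N$. Here this is at least $1/2$. Each $H_t$ is a mixture of admissible models, so the maximal error is also at least $1/2$. ∎

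**Proof of Theorem 1(ii).** Let $c_2=c_2(d)\le1$ be sufficiently small. If $n\lambda^2\le c_2$, the preliminary hypotheses of Lemma 5 hold with $J=M$, and $\bar\vartheta\le C(d)\,n\lambda^2$. Also $K^*\le2(n\lambda^2)^{-2M}\log p$. Thus $K\le cK^*$ implies (8) for small $c$.

If $n\lambda^2>c_2$, then $K^*\le C(d)(n\lambda^2)^{-1}\log p$. Choose $N$ disjoint pairs of nodes, with $N$ as above. Under $H_t$, give pair $t$ correlation $\lambda$ in every population, with unit variances and no other dependence. These models satisfy all the conditions. Their divergence from the standard normal model is
$$-\tfrac12nK\log(1-\lambda^2)\le nK\lambda^2.$$
For small $c$ this is at most $(\log p)/8$, and Fano's inequality applies again. ∎

**Proof of Theorem 3(ii).** Take $J=\lceil\log K\rceil$, so that $2\le J\le\min(M,n,2\log K)$. The hypotheses give
$$\lambda\le\sqrt c\,(\log K)^{-5}\le32\sqrt c\,J^{-5},\qquad\bar\vartheta\le696c.$$
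For a small absolute constant $c$, we get $\lambda\le2^{-12}J^{-5}$ and $\bar\vartheta\le e^{-2}$. Since $K\le e^J$, the left side of (8) is at most $8(J+1)e^{-3J}<0.1$. The right side exceeds $0.6$, so Lemma 5 applies. ∎

**Proof of Theorem 4.** Use the block (9) with
$$u=d-1,\qquad\gamma=1/(32d),\qquad\delta=4\lambda,\qquad y_s=\gamma+2^{s-1}\delta/\gamma.$$
Formula (10) becomes
$$z_S=\frac{|S|\gamma^2+\delta\operatorname{val}(S)}{1+(|S|-1)\gamma}.$$
Among sets of size $s_0=\lfloor d/2\rfloor$, these values are at least $\delta/2$ apart and lie in an interval of length $2^u\delta$.

Put $J=M'$, and let $x_1,x_3,\dots,x_{2J-1}$ be the $J$ smallest of them. Set $x_0=x_1-\delta/4$ and $x_{2i}=x_{2i-1}+\delta/4$ for $1\le i\le J$. Every point is at distance at least $\lambda$ from every $z_S$ with $|S|=s_0$, apart from the single equality that defines each point of odd index.

As $\lambda\to0$, all the points converge to
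$$z_*=\frac{s_0\gamma^2}{1+(s_0-1)\gamma}\in[\gamma^2,\gamma].$$
For $|S|\ne s_0$, the value $z_S$ has a different limit, because $s/\{1+(s-1)\gamma\}$ is strictly increasing in $s$. The limiting matrix has eigenvalues within $1/32$ of 1. By (11), all its conditional covariances for pairs other than $\{a,b\}$ are at least $\gamma/2$.

By continuity, for $\lambda$ small in terms of $d$, the blocks have eigenvalues in $[1/2,2]$ and those conditional covariances are at least $\gamma/4$. The blocks are then fully $\lambda$-faithful to the DAGs described in Step 2, with the sets of size $s_0$ in place of the $S_i$.

An edge coefficient is a conditional covariance divided by a conditional variance that is at most 1. Every coefficient other than that of $a\to b$ is thus at least $\gamma/4$. When $a\to b$ is present, its coefficient is $x\ge\gamma^2/2=2^{-11}d^{-2}$.

Finally, $w\le(2^u+1)\delta$, so $\vartheta\le C(d)\,n\lambda^2$. For small $c$, Lemma 4 and Step 3 of the proof of Lemma 5 complete the argument. ∎
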